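# THE PRICE OF STABILITY IN MODEL AVERAGING AND HIGH DIMENSIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model averaging is used in the hope of making predictions that are both accurate and stable. We determine how much accuracy stability costs. Call a procedure $L$-stable if its fitted values are an $L$-Lipschitz function of the response. We consider fixed designs, Gaussian errors of known variance, squared prediction loss, and any $L>1$. Every estimator can be replaced by an $L$-stable one whose risk at noise level $\sigma$ is, at every mean vector, at most the risk of the original at noise level $\sigma L/(L-1)$. Conversely, every $L$-stable estimator yields one that tolerates any smaller inflation of the noise, up to a constant factor in the loss. For identifying one of finitely many means, the two minimax error probabilities are equal. For $s$-sparse regression on $p$ nearly orthogonal predictors of unit length, the sharp signal threshold for an $L$-stable estimator to have the oracle property is $\sigma\{\frac{L}{L-1}\sqrt{2\log p}+\sqrt{2\log s}\}$, and a sequence of convex programs attains it. We also show that, on weakly correlated designs, the Lipschitz constant of sequential model averaging grows at least exponentially in the number of steps.

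**Key words and phrases:** Lipschitz estimator, minimax risk, oracle property, sequential model averaging, stability.

## 1. Introduction

A small change in the response can change a selected regression model and move its predictions a long way. Breiman (1996) identified this instability as a source of prediction error and proposed averaging as a remedy. Fan and Li (2001) asked that an estimator be sparse, nearly unbiased and continuous at the same time. For the case in which the predictor dimension $p$ far exceeds the sample size $n$, Lan et al. (2018) introduced sequential model averaging (SMA), which repeatedly fits a BIC-weighted average of univariate regressions to the current residual. They support its stability by the smoothness of the weights and by simulation. This leaves open how stable an accurate procedure can be.

Several partial answers are available. Bagging smooths hard decisions (Bühlmann and Yu (2002)), and ensembling gives general stability guarantees (Soloff, Barber and Willett (2024); Barber and Samworth (2026)). However, smoothing a hard threshold at $\sigma\sqrt{2\log p}$ with Gaussian perturbations of size $\sigma$ leaves a slope of order $\sqrt{\log p}$. Chakraborty, Luo and Barber (2026) study minimax estimation when the influence of a single observation is constrained, and find optimal rates in several specific problems.

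Among penalized methods, those with convex penalties have 1-Lipschitz fits (Bellec and Tsybakov (2016)), but the LASSO and its relatives remain biased for large signals (Bellec (2018)). SCAD and MCP remove this bias (Fan and Li (2001); Zhang (2010); Fan, Xue and Zou (2014)). Their objectives are nonconvex when $p>n$, and sparse convexity controls them only at responses that admit a sparse solution. Selesnick (2017) restores convexity with a nonseparable penalty. We know of no earlier result that gives the cost of a prescribed Lipschitz constant for a general parameter set.

In this article, we show that in Gaussian regression the cost has a single form: *requiring Lipschitz constant $L>1$ acts like multiplying the noise level by $L/(L-1)$.* The factor does not depend on the dimension, the design or the parameter set, and it cannot be improved. Both directions come from the operation on which SMA is built, refitting after a multiple of the fit has been removed from the response. Applied implicitly, this operation stabilizes a model average. Applied in reverse, it turns a stable estimator into one that withstands more noise.

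Section 2 examines SMA and establishes the general comparison. Section 3 derives the sharp threshold for a stable oracle property on nearly orthogonal designs and gives a feasible procedure that attains it. Section 4 discusses the scope of the results. All proofs are in the supplementary materials that follow.

## 2. Stable Model Averaging

We first fix notation and measure the stability of SMA. We then modify its residual step and compare stable estimators with unrestricted ones.

### 2.1. Model averaging

Let $Y=\mu+\sigma\xi$, where $\mu\in\mathbb R^n$ and $\xi\sim N(0,I_n)$. The design $X=(x_1,\dots,x_p)$ is fixed, and $\|x_j\|=1$ for all $j$. For $\mathcal M\subset\{1,\dots,p\}$, let $H_{\mathcal M}$ be the projection onto the span of $\{x_j:j\in\mathcal M\}$.

An estimator is a measurable map $f:\mathbb R^n\to\mathbb R^n$, which may depend on $X$ and $\sigma$. Its risk is
$$R(f,\mu,\sigma)=E\|f(\mu+\sigma\xi)-\mu\|^2 .$$
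We call $f$ **$L$-stable**, and write $f\in\mathcal F_L$, if
$$\|f(y)-f(y')\|\le L\|y-y'\|\qquad\text{for all }y,y'\in\mathbb R^n .$$
Least squares on a fixed model is 1-stable. By the Gaussian Poincaré inequality, $L$-stability bounds the standard deviation of the error $\|f(Y)-\mu\|$ by $L\sigma$, whatever $n$ and $p$ are. For $L>1$, put
$$\sigma_L=\frac{L}{L-1}\,\sigma .$$

We call $g$ a *gradient estimator* if $g(z)\in\partial\psi(z)$ for all $z$, where $\psi:\mathbb R^n\to\mathbb R$ is convex. There are three basic examples.

- The model average $\sum_{\mathcal M}w_{\mathcal M}H_{\mathcal M}z$ with $w_{\mathcal M}\propto\pi_{\mathcal M}\exp\{\|H_{\mathcal M}z\|^2/(2\tau^2)\}$. Here $\psi(z)=\tau^2\log\sum_{\mathcal M}\pi_{\mathcal M}\exp\{\|H_{\mathcal M}z\|^2/(2\tau^2)\}$. This includes BIC averaging with known variance.
- Least squares after selection by a penalized residual sum of squares. Here $\psi(z)=\max_{\mathcal M}\{\|H_{\mathcal M}z\|^2-\mathrm{pen}(\mathcal M)\}/2$.
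- The posterior mean at noise level $\tau$ for a prior $\pi$ on $\{\mu_1,\dots,\mu_k\}$. Here $\psi(z)=\tau^2\log\sum_i\pi_i\exp\{(z^\top\mu_i-\|\mu_i\|^2/2)/\tau^2\}$.

### 2.2. Sequential model averaging

For a residual $r$, let $\rho_j=x_j^\top r/\|r\|$. The univariate model average of Lan et al. (2018) is
$$U(r)=\sum_{j=1}^p w_jx_jx_j^\top r,\qquad w_j=\frac{(1-\rho_j^2)^{-n/2}}{\sum_k(1-\rho_k^2)^{-n/2}+\sqrt n\,p},$$
extended by continuity to multiples of the $x_j$. With $T(r)=r-U(r)$, the SMA fit after $K$ steps is $y-T^K(y)$.

**Theorem 1.** *Suppose that $n\ge100$, $2\le p\le e^{n/10}$, and $|x_j^\top x_k|\le1/4$ for $j\ne k$. For every $K\ge1$, the Lipschitz constant of the $K$-step SMA fit is at least $(n/30-1)^K-1$.*

This is a worst-case statement, and it does not conflict with good behavior on typical data. It shows that smooth weights alone give no useful bound on sensitivity.

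### 2.3. Stabilization

SMA fits its average to the residual available before a step. We instead fit it to the residual that remains after the step. If a fraction $1/L$ of an accurate fit $v$ is removed, the residual $y-v/L$ carries a fraction $1-1/L$ of the signal. Given a gradient estimator $g$ with potential $\psi$, we therefore define $g_L(y)$ as the solution $v$ of
$$v\in\partial\psi\Big(\frac{y-v/L}{1-1/L}\Big).\tag{2.1}$$

**Theorem 2.** *Let $g$ be a gradient estimator and let $L>1$. Then (2.1) has a unique solution, and $g_L\in\mathcal F_L$. For all $\mu,e\in\mathbb R^n$,*
$$\|g_L(\mu+e)-\mu\|\le\Big\|g\Big(\mu+\frac{L}{L-1}\,e\Big)-\mu\Big\|.\tag{2.2}$$

Inequality (2.2) is deterministic. Any bound on the prediction error of a gradient estimator, in expectation or in probability, passes to its stabilized version with $\sigma$ replaced by $\sigma_L$.

The oracle property passes as well. Take $\mu=H_{\mathcal M}y$ and $e=y-\mu$, and let $g$ be penalized selection. On any design, $g_L(y)$ equals $H_{\mathcal M}y$ whenever the criterion chooses $\mathcal M$ after the residuals of that model have been multiplied by $L/(L-1)$.

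**Remark 1.** As an operation on $\psi$, (2.1) is a rescaled Moreau–Yosida regularization (Moreau (1965)). It turns hard thresholding into the firm thresholding of Gao and Bruce (1997), and Yukawa (2025) studies such conversions for general shrinkage operators. For selection among fixed vectors, it gives the $Q$-aggregate of Dai, Rigollet and Zhang (2012). Our contribution is the comparison (2.2), its extension to all estimators, and its converse.

For Gaussian errors, the restriction to gradient estimators can be dropped.

**Theorem 3.** *Let $\delta$ be any estimator, and let $L>1$ and $\sigma>0$. There is an $f\in\mathcal F_L$ such that*
$$R(f,\mu,\sigma)\le R(\delta,\mu,\sigma_L)\qquad\text{for every }\mu\in\mathbb R^n .$$
*The statement is false, already for $n=1$, if $L/(L-1)$ is replaced by any smaller positive constant.*

Theorem 3 applies to SMA, forward regression and cross-validated selection alike. If each design point is observed $N$ times, the mean response has noise level $\sigma/\sqrt N$. In that setting, $L$-stability costs at most a fraction $1-(1-1/L)^2<2/L$ of the sample.

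### 2.4. The price of stability

We now reverse the construction. Given $f\in\mathcal F_L$ and $L'>L$, we repeatedly mix a fraction $1/L'$ of the fit into the response and refit. The limit $f^{L'}(z)$ is the solution $v$ of
$$v=f\{(1-1/L')z+v/L'\}.\tag{2.3}$$

**Theorem 4.** *Let $f\in\mathcal F_L$ and $L'>\max(L,1)$. Then (2.3) has a unique solution, which is continuous in $z$. For all $\mu,e\in\mathbb R^n$,*
$$\Big(1-\frac L{L'}\Big)\Big\|f^{L'}\Big(\mu+\frac{L'}{L'-1}\,e\Big)-\mu\Big\|\le\|f(\mu+e)-\mu\| .\tag{2.4}$$

Here $f$ need not be a gradient estimator. To combine the two directions, for a nonempty $\Theta\subset\mathbb R^n$ define
$$r_L(\Theta,\sigma)=\inf_{f\in\mathcal F_L}\sup_{\mu\in\Theta}R(f,\mu,\sigma)^{1/2},\qquad e_L(\Theta,\sigma)=\inf_{f\in\mathcal F_L}\sup_{\mu\in\Theta}P\{f(\mu+\sigma\xi)\ne\mu\}.$$
Let $r_\infty$ and $e_\infty$ denote the same infima over all estimators.

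**Theorem 5.** *For every nonempty $\Theta\subset\mathbb R^n$, $L>1$ and $\sigma>0$,*
$$\sup_{L'>L}\Big(1-\frac L{L'}\Big)r_\infty(\Theta,\sigma_{L'})\ \le\ r_L(\Theta,\sigma)\ \le\ r_\infty(\Theta,\sigma_L).\tag{2.5}$$
*If $\Theta$ is finite, then*
$$e_L(\Theta,\sigma)=e_\infty(\Theta,\sigma_L).\tag{2.6}$$

In particular, $\frac12r_\infty(\Theta,\sigma_{2L})\le r_L(\Theta,\sigma)\le r_\infty(\Theta,\sigma_L)$. The ordinary minimax risk therefore determines the stable one up to a factor of two in $L$ and in the root risk. For the location of a phase transition, nothing is lost.

**Corollary 1.** *Fix $L>1$, and consider sets $\Theta_n$ and positive numbers $\tau_n$ and $d_n$. Suppose that $r_\infty(\Theta_n,t\tau_n)/d_n$ tends to zero for each $t<1$ and has a positive lower limit for each $t>1$.*

*(i) The ratio $r_L(\Theta_n,t\tau_n)/d_n$ tends to zero for each $t<1-1/L$ and has a positive lower limit for each $t>1-1/L$.*

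*(ii) Suppose also that $\|\mu\|\le d_n$ on $\Theta_n$, and that $r_\infty(\Theta_n,t\tau_n)/d_n\to1$ for each $t>1$. Then, for $0<t<1$,*
$$r_L(\Theta_n,t\tau_n)/d_n\to\max\{0,\,1-L(1-t)\}.$$

Part (ii) gives the exact limiting stable risk for problems with an all-or-nothing transition, of the kind studied by Niles-Weed and Zadik (2020).

## 3. High Dimensional Linear Regression

We now take $\mu=X\beta$ and write $S$ for the support of $\beta$. Let $\mathcal B(s,a)$ consist of the vectors with $|S|\le s$ and $|\beta_j|\ge a$ for all $j\in S$. The oracle fit is $H_SY$. If the columns are scaled to length $\sqrt n$, the thresholds below are divided by $\sqrt n$.

Limits are taken as $n\to\infty$, under the following conditions.

(C1) $p\to\infty$ and $1\le s\le p/2$.

(C2) There are constants $0<\kappa_-\le1\le\kappa_+$ and integers $m$ with $m/s\to\infty$ such that $\kappa_-\|b\|^2\le\|Xb\|^2\le\kappa_+\|b\|^2$ for all $b$ with at most $m$ nonzero entries.

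(C3) For some integers $m$ with $m/s\to\infty$, the inequalities in (C2) hold with $\kappa_\pm=1\pm\delta_n$, where $\delta_n\to0$.

Condition (C2) is the sparse Riesz condition of Zhang and Huang (2008). If $s\log p=o(n)$, it holds with probability tending to one for normalized Gaussian designs whose covariance has eigenvalues bounded away from zero and infinity. For independent Gaussian predictors, so does (C3). Both conditions allow $p\gg n$.

### 3.1. Necessary signal strength

For orthogonal designs and no stability requirement, exact selection has the threshold $\sigma(\sqrt{2\log p}+\sqrt{2\log s})$; see Butucea et al. (2018). Define
$$a_L=\sigma\Big\{\frac{L}{L-1}\sqrt{2\log p}+\sqrt{2\log s}\Big\}.$$

**Theorem 6.** *Assume (C1) and (C3). Fix $L>1$ and $0<\epsilon<1$, and let $a\le(1-\epsilon)a_L$. There is a constant $c=c(L,\epsilon)>0$ such that*
$$\sup_{f\in\mathcal F_L}\ \inf_{\beta\in\mathcal B(s,a)}P_\beta\Big\{\|f(Y)-H_SY\|\le c\,\sigma\sqrt{\log p}\Big\}\to0 .$$

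Thus, below $a_L$, every $L$-stable estimator misses the oracle fit by a diverging multiple of $\sigma$ for some $\beta$ in the class. Only the first term of the threshold is inflated, because the oracle fit retains the noise inside the true model.

### 3.2. A feasible procedure

Stabilizing all-subset selection by (2.1) involves exponentially many models. We instead use a sequence of convex programs.

Fix $L>1$ and $\epsilon>0$. Choose constants $\eta>0$ and $0<\theta<1-1/L$ such that
$$\frac{1+2\eta}{\theta}\le\Big(1+\frac\epsilon2\Big)\frac L{L-1}.$$
Put $\lambda_*=\sigma\sqrt{2\log p}$, $\gamma=\eta\lambda_*$ and $\lambda=\lambda_*+2\gamma$. Let $h(b)$ be the vector $\theta\kappa_-b$ with each entry truncated to $[-\lambda,\lambda]$. For $\|u\|_\infty\le\lambda$, consider the problem
$$\min_b\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1-u^\top b .\tag{3.1}$$
Let $b^0$ solve (3.1) with $u=0$, and let $b^{k+1}$ solve it with $u=h(b^k)$. This is the concave–convex iteration of Kim, Choi and Oh (2008), applied to the MCP of Zhang (2010).

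The iteration is well behaved when $y$ looks sparse. To obtain stability at every $y$, we switch it off gradually elsewhere. Let $\ell_t(y)$ be the LASSO fit at penalty level $t$, so that $\ell_\lambda(y)=Xb^0$. We measure departure from sparsity by
$$D(y)=\|\ell_\lambda(y)-\ell_{\lambda-\gamma}(y)\|.$$
Set
$$D_0=8\lambda\sqrt{\frac{s}{\kappa_-}},\qquad C_0=\frac{2(1+2\eta)}{\eta(1-\theta)}\sqrt{\frac{\kappa_+}{\kappa_-}},\qquad A=\exp\Big\{\frac{2C_0}{L-(1-\theta)^{-1}}\Big\}.$$
Let $\chi(y)$ equal 1 if $D(y)\le D_0$, equal 0 if $D(y)\ge AD_0$, and equal $\log\{AD_0/D(y)\}/\log A$ in between. The estimator is the average
$$f_K(y)=\chi(y)\,Xb^K+\{1-\chi(y)\}\,\ell_\lambda(y).$$
It requires at most $K+2$ convex quadratic programs.

**Theorem 7.** *Assume (C1) and (C2). For all large $n$, the limit $f_\infty=\lim_Kf_K$ exists, and the following hold simultaneously for all $0\le K\le\infty$.*

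*(i) The estimator $f_K$ is $L$-stable on all of $\mathbb R^n$.*

*(ii) With probability tending to one, uniformly over $\beta$ with $|S|\le s$, we have $\|f_K(Y)-X\beta\|^2\le C\sigma^2s\log p$. Here $C$ depends only on $\eta$, $\theta$ and $\kappa_\pm$.*

*(iii) Suppose that*
$$a\ge(1+\epsilon)\,\sigma\Big\{\frac L{L-1}\frac{\sqrt{2\log p}}{\kappa_-}+\sqrt{\frac{2\log s}{\kappa_-}}\Big\}.$$
*Then, with probability tending to one uniformly over $\mathcal B(s,a)$, we have $\|f_K(Y)-H_SY\|\le\theta^K\lambda\sqrt{s/\kappa_-}$, and $b^k$ converges to the least squares estimator on $S$. In particular, $f_\infty(Y)=H_SY$.*

Under (C3), $\kappa_-$ can be taken arbitrarily close to one. Theorems 6 and 7 then show that $a_L$ is the sharp threshold. When $\log s=o(\log p)$, for example, 2-stability doubles the signal strength needed for the oracle property.

## 4. Concluding Remarks

In Gaussian regression, stability can be exchanged for noise at a rate that depends only on the Lipschitz constant. Upper and lower bounds for unrestricted estimation therefore give bounds for stable estimation. Under a sparse Riesz condition, the oracle property, global stability and feasible computation can be obtained together. On nearly orthogonal designs, this happens at the smallest possible signal strength.

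Our notion of stability concerns changes in the response, with the design held fixed, and accuracy is measured at the design points. Theorems 2 and 4 hold for arbitrary errors, whereas the other statistical results use Gaussian errors of known variance. Theorem 3 is an existence statement. The procedure of Section 3.2 is explicit, but it uses $s$ and $\kappa_\pm$, and we have neither optimized its constants nor studied it numerically. It would be useful to know which other efficiently computable estimators can be stabilized efficiently.

## Supplementary Materials

### S1. Proof of Theorem 1

We find a ray that SMA maps into itself and compute the derivative across it. On the unit sphere, define
$$\Phi(u)=\sum_j\{1-(x_j^\top u)^2\}^{1-n/2},\qquad G=1/\Phi,$$
with $G(\pm x_j)=0$. Near $\pm x_j$, we have $G=q^{n/2-1}/(1+q^{n/2-1}\Phi_j)$, where $q=1-(x_j^\top u)^2$ and $\Phi_j$ is the smooth sum of the other terms. Hence $G$ is $C^2$, and its only zeros are the isolated points $\pm x_j$.

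Changing the sign of $x_2$ if necessary, assume that $x_1^\top x_2\ge0$. Let $c_*$ be the infimum, over paths from $x_1$ to $x_2$, of the maximum of $G$ on the path. Every such path crosses the boundary of a small cap around $x_1$, so $c_*>0$. By the mountain pass principle (Struwe (2008), Chapter II), $c_*$ is a critical value. Indeed, otherwise compactness would let the gradient flow push a nearly optimal path below level $c_*$.

Every point of the short arc from $x_1$ to $x_2$ is within angle $\pi/4$ of an endpoint. Hence there is a critical point $u$ with
$$2^{n/2-1}\le\Phi(u)<\infty .$$

Let $Q=I-uu^\top$. The tangential gradient of $\Phi$ at $u$ is a positive multiple of $QU(u)$, so $QU(u)=0$. Thus $T(u)=\alpha u$, where $\alpha=1-\sum_jw_j\rho_j^2>0$. The map $T$ is positively homogeneous and smooth near this ray. Its Jacobian $T'(u)$ therefore satisfies $T'(u)u=\alpha u$, and the Jacobian of $T^K$ at $u$ is $T'(u)^K$.

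For $v\perp u$, the derivative of $\rho_j$ in direction $v$ is $x_j^\top v$. Differentiating the denominator of the weights contributes a multiple of $U(u)$, which $Q$ annihilates. Hence $QT'(u)v=v-Mv$, where
$$M=\sum_jw_j\Big(1+\frac{n\rho_j^2}{1-\rho_j^2}\Big)Qx_jx_j^\top Q .$$
Since $\|Qx_j\|^2=1-\rho_j^2$, the largest eigenvalue $\Lambda$ of $M$ is at least $\max_jnw_j\rho_j^2$.

Let $J=\{j:\rho_j^2\ge1/3\}$. The denominator of the weights is at least $\Phi(u)$. The null model and the predictors outside $J$ thus have total weight at most
$$\frac{p\{(3/2)^{n/2}+\sqrt n\}}{2^{n/2-1}}\le4e^{n/10}(3/4)^{n/2}\le\frac1{10}.$$
Gershgorin's theorem gives $|J|/3\le\sum_{j\in J}\rho_j^2\le1+(|J|-1)/4$, so $|J|\le9$. Some $j\in J$ therefore has $w_j\ge1/10$, and $\Lambda\ge n/30$.

The matrix $T'(u)$ is block triangular with respect to $u$ and $u^\perp$, so $1-\Lambda$ is one of its eigenvalues. The Jacobian of the SMA fit then has the eigenvalue $1-(1-\Lambda)^K$, whose modulus is at least $(n/30-1)^K-1$. ∎

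### S2. Proofs of Theorems 2 and 4

*Theorem 2.* Let $\psi^*$ be the convex conjugate of $\psi$. Relation (2.1) is equivalent to $Ly-v\in(L-1)\partial\psi^*(v)$. This says that $v$ minimizes
$$\tfrac12\|v-Ly\|^2+(L-1)\psi^*(v).$$
The minimizer exists, is unique, and is a 1-Lipschitz function of $Ly$ (Moreau (1965)). Thus $g_L\in\mathcal F_L$.

Let $y=\mu+e$ and $v=g_L(y)$, and put
$$z=\frac{Ly-\mu}{L-1}=\mu+\frac L{L-1}e,\qquad z'=\frac{Ly-v}{L-1}.$$
We have $v\in\partial\psi(z')$, $g(z)\in\partial\psi(z)$, and $z-z'=(v-\mu)/(L-1)$. Monotonicity of $\partial\psi$ gives $\{g(z)-v\}^\top(v-\mu)\ge0$. Therefore
$$\|g(z)-\mu\|^2\ge\|g(z)-v\|^2+\|v-\mu\|^2,$$
which proves (2.2). ∎

*Theorem 4.* The right side of (2.3) is a contraction in $v$ with factor $L/L'$, and it is Lipschitz in $z$. The solution therefore exists, is unique, and is continuous in $z$. For $z=\mu+L'e/(L'-1)$, the argument of $f$ in (2.3) is $\mu+e+(v-\mu)/L'$. Hence
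$$\|v-\mu\|\le\|f(\mu+e)-\mu\|+(L/L')\|v-\mu\|,$$
which is (2.4). ∎

### S3. Proof of Theorem 3

We use the classical complete class argument (compare Brown (1971)), carried out inside $\mathcal F_L$. Give $\mathcal F_L$ the topology of locally uniform convergence. For finite $t$, let
$$\mathcal K(\mu,t)=\{f\in\mathcal F_L:R(f,\mu,\sigma)\le t\}.$$
This set is closed by Fatou's lemma. Its members satisfy $\|f(\mu)-\mu\|\le\sqrt t+L\sigma\sqrt n$, so it is compact by the Arzelà–Ascoli theorem.

Points at which $R(\delta,\mu,\sigma_L)=\infty$ impose no constraint. By the finite intersection property, it suffices to treat finitely many points $\mu_1,\dots,\mu_k$ with $t_i=R(\delta,\mu_i,\sigma_L)<\infty$. Define
$$\mathcal C=\{t'\in\mathbb R^k:\text{ some }f\in\mathcal F_L\text{ has }R(f,\mu_i,\sigma)\le t_i'\text{ for all }i\}.$$
This set is nonempty, and increasing a coordinate preserves membership. It is convex because $\mathcal F_L$ and the risk are convex. It is closed by the compactness just proved.

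Suppose that $t=(t_1,\dots,t_k)\notin\mathcal C$. Strict separation gives a probability vector $\pi$ with
$$\sum_i\pi_it_i<\inf_{f\in\mathcal F_L}\sum_i\pi_iR(f,\mu_i,\sigma).$$
Let $g$ be the posterior mean for $\pi$ at noise level $\sigma_L$. It is a gradient estimator and minimizes the Bayes risk. Theorem 2 then gives
$$\sum_i\pi_iR(g_L,\mu_i,\sigma)\le\sum_i\pi_iR(g,\mu_i,\sigma_L)\le\sum_i\pi_it_i,$$
a contradiction. This proves the first assertion.

For the second, suppose that the first held with some $\tau<\sigma_L$ in place of $\sigma_L$. Choose $L'>L$ with $\sigma_{L'}>\tau$, and let $\Theta=\{-a,a\}\subset\mathbb R$. Together with Theorem 4, the supposed statement gives
$$(1-L/L')\,r_\infty(\Theta,\sigma_{L'})\le r_L(\Theta,\sigma)\le r_\infty(\Theta,\tau).$$
The sign test is optimal for distinguishing $\pm a$. Hence, for every $\omega>0$,
$$a^2P(\xi>a/\omega)\le r_\infty(\Theta,\omega)^2\le4a^2P(\xi>a/\omega).$$
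It follows that $r_\infty(\Theta,\sigma_{L'})/r_\infty(\Theta,\tau)\to\infty$ as $a\to\infty$, a contradiction. ∎

### S4. Proofs of Theorem 5 and Corollary 1

*Theorem 5.* The upper bound in (2.5) follows from Theorem 3. The lower bound follows from (2.4) with $e=\sigma\xi$.

Let $\Theta=\{\mu_1,\dots,\mu_k\}$. The error vectors of randomized tests at noise level $\sigma_L$ form a compact convex set. A minimax test therefore exists and is Bayes for some prior $\pi$. Posterior ties among points of positive prior mass have Lebesgue measure zero. This test thus agrees almost everywhere with the rule $g$ that returns a maximizing $\mu_i$ in
$$\psi(z)=\max_{i:\,\pi_i>0}\{z^\top\mu_i-\|\mu_i\|^2/2+\sigma_L^2\log\pi_i\}.$$
This $g$ is a gradient estimator. By (2.2), $g(\mu+\sigma_L\xi)=\mu$ implies $g_L(\mu+\sigma\xi)=\mu$. Hence $e_L(\Theta,\sigma)\le e_\infty(\Theta,\sigma_L)$.

Conversely, (2.4) gives $e_\infty(\Theta,\sigma_{L'})\le e_L(\Theta,\sigma)$ for every $L'>L$. The law $N(0,\tau^2I_n)$ is continuous in $\tau$ in total variation, so $e_\infty(\Theta,\tau)$ is continuous in $\tau$. Letting $L'\downarrow L$ proves (2.6). ∎

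*Corollary 1.* If $t<1-1/L$, then $tL/(L-1)<1$, and we apply the upper bound in (2.5). If $t>1-1/L$, some $L'>L$ has $tL'/(L'-1)>1$, and we apply the lower bound. This proves (i).

For (ii), put $L_c=1/(1-t)$. The case $L>L_c$ is covered by (i), so let $L\le L_c$. For each $L'>L_c$, part (i) supplies $L'$-stable estimators with maximal root risk $o(d_n)$. Multiplying them by $L/L'$ gives $L$-stable estimators with root risk at most $(1-L/L')d_n+o(d_n)$. Letting $L'\downarrow L_c$ gives the upper limit $1-L/L_c$. If $L<L_c$, the matching lower limit follows from (2.5) as $L'\uparrow L_c$. ∎

### S5. Proof of Theorem 6

Take $\sigma=1$, and write $l=\sqrt{2\log p}$ and $l_s=\sqrt{2\log s}$. Choose constants
$$\max\Big\{1,\frac{(1-\epsilon)L}{L-1}\Big\}<t<\tau<\frac L{L-1},$$
with $t$ so close to $\tau$ that
$$(1-\tau^{-2})(\tau+t)<2t.\tag{S.1}$$
Write $\tau=L'/(L'-1)$, so that $L'>L$, and put $a_0=tl+l_s\ge a$. For each $S$ of size $s$, the mean $\mu_S=a_0\sum_{j\in S}x_j$ comes from a vector in $\mathcal B(s,a)$.

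Consider the auxiliary observation
$$Z=H_SY+\tau(I-H_S)Y=\mu_S+W,\qquad W=H_S\xi+\tau(I-H_S)\xi .$$
We show that $S$ cannot be recovered from $Z$, although an accurate stable estimator would recover it. All probability estimates below are uniform in $S$.

*Step 1: maximum likelihood fails.* The covariance of $Z$ has the same determinant for every $S$. Up to a common constant, minus twice the log-likelihood of $S$ is
$$q_S=\tau^{-2}\|Z-\mu_S\|^2+(1-\tau^{-2})\|H_S(Z-\mu_S)\|^2 .$$
For $j\in S$ and $k\notin S$, put $S_0=S\setminus\{j\}$, $S'=S_0\cup\{k\}$ and $d=x_j-x_k$. Let $\tilde x_j$ and $\tilde x_k$ be the unit vectors along $(I-H_{S_0})x_j$ and $(I-H_{S_0})x_k$. Since $Z-\mu_{S'}=W+a_0d$,
$$\begin{aligned}q_{S'}-q_S={}&\tau^{-2}\{2a_0d^\top W+a_0^2\|d\|^2\}\\&+(1-\tau^{-2})\{2a_0W^\top H_{S_0}d+a_0^2\|H_{S_0}d\|^2+(\tilde x_k^\top W+a_0\tilde x_k^\top d)^2-(\tilde x_j^\top W)^2\}.\end{aligned}$$

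By (C3), $|x_j^\top x_k|\le\delta_n$, and the vectors $H_{S_0}d$, $H_Sx_k$, $\tilde x_j-x_j$ and $\tilde x_k-x_k$ have norm $O(\delta_n)$. There are $O(p^2)$ such deterministic vectors. A union bound shows that their inner products with $\xi$ and with $W$ are uniformly $o_p(l)$. Also, $a_0=O(l)$ and $\max_i|x_i^\top\xi|=O_p(l)$. With $z_j=a_0+x_j^\top\xi$ and $v_k=\tau x_k^\top\xi$, we obtain, uniformly in $j$ and $k$,
$$\begin{aligned}q_{S'}-q_S&=(v_k-a_0)^2-(z_j-a_0)^2+\tau^{-2}(z_j^2-v_k^2)+o_p(l^2)\\&=(v_k-z_j)\{(1-\tau^{-2})(v_k+z_j)-2a_0\}+o_p(l^2).\end{aligned}\tag{S.2}$$

Consider $N\le p$ jointly normal variables with mean zero, variance one and pairwise correlations at most $\delta_n$. Their maximum has variance at most one and mean at most $\sqrt{2\log N}$. By the Sudakov–Fernique inequality, its mean is at least $\sqrt{1-\delta_n}$ times the mean in the independent case, which is $\sqrt{2\log N}+O(1)$. The maximum is therefore $\sqrt{2\log N}+o_p(l)$.

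Choose $j\in S$ to minimize $z_j$, and $k\notin S$ to maximize $v_k$. Since $p-s\ge p/2$, we get $z_j=tl+o_p(l)$ and $v_k=\tau l+o_p(l)$. By (S.1), (S.2) and $a_0\ge tl$, we have $q_{S'}<q_S$ with probability tending to one.

Maximum likelihood is the Bayes rule for the uniform prior on $S$. Hence the probability of recovering $S$ from $Z$, averaged over $S$, tends to zero uniformly over all rules.

*Step 2: a stable estimator gives a selection rule.* Let $f\in\mathcal F_L$. Apply (2.4) with $\mu=H_SY$ and $e=(I-H_S)Y$ to get
$$(1-L/L')\,\|f^{L'}(Z)-H_SY\|\le\|f(Y)-H_SY\| .$$
Let $\hat S$ be a model of size $s$ whose span is nearest to $f^{L'}(Z)$. This rule depends on the data only through $Z$.

Write $H_SY=X\tilde\beta$, with $\tilde\beta$ supported on $S$. Each $\tilde\beta_j$, $j\in S$, is normal with mean $a_0$ and variance at most $1/(1-\delta_n)$. Thus $\min_{j\in S}\tilde\beta_j\ge tl-o_p(l)$. Every other model of size $s$ omits some $j\in S$, so by (C3) its span is at distance at least $\sqrt{1-\delta_n}\min_{j\in S}|\tilde\beta_j|$ from $H_SY$. As $t>1$, this distance exceeds $l$ with probability tending to one.

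On that event, $\|f(Y)-H_SY\|\le(1-L/L')\,l/3$ implies $\hat S=S$. Step 1 now proves the theorem with $c=\sqrt2(1-L/L')/3$. ∎

### S6. Proof of Theorem 7

Constants implicit in $O(\cdot)$ depend only on $L$, $\eta$, $\theta$ and $\kappa_\pm$, and $n$ is taken large. Problem (3.1) can be written as a convex quadratic program that is bounded below, so it has a solution. Its solutions are characterized by
$$X^\top(y-Xb)+u\in\lambda\,\partial\|b\|_1.\tag{S.3}$$

*Step 1: three consequences of (C2).* The first two are standard; compare Bickel, Ritov and Tsybakov (2009).

(a) If $\|w\|^2/t^2=O(s)$, then at most $\kappa_+\|w\|^2/t^2$ indices satisfy $|x_j^\top w|\ge t$. Indeed, any $N\le m$ such indices give $Nt^2\le\kappa_+\|w\|^2$, and this rules out $N=m$.

(b) If $\|\Delta\|_1\le O(\sqrt s)\|\Delta\|$, then $\|X\Delta\|\ge\frac12\sqrt{\kappa_-}\|\Delta\|$. To see this, split $\Delta$ into blocks of $m$ coordinates in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|\Delta\|_1/\sqrt m$. Hence
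$$\|X\Delta\|\ge\sqrt{\kappa_-}\|\Delta\|-(\sqrt{\kappa_-}+\sqrt{\kappa_+})\|\Delta\|_1/\sqrt m,$$
and the claim follows because $m/s\to\infty$.

(c) Call a vector *sparse* if it has at most $m/2$ nonzero entries. Let sparse vectors $b$ and $b'$ satisfy (S.3) for $(y,u)$ and $(y',u')$, respectively. Monotonicity of the subdifferential gives
$$\|X(b-b')\|^2\le(y-y')^\top X(b-b')+(u-u')^\top(b-b').$$
Therefore
$$\|X(b-b')\|\le\|y-y'\|+\kappa_-^{-1/2}\|u-u'\|.\tag{S.4}$$
Also, any two sparse vectors satisfy
$$\kappa_-^{-1/2}\|h(b)-h(b')\|\le\theta\|X(b-b')\|.\tag{S.5}$$

*Step 2: all iterates are sparse when $D(y)<2AD_0$.* Put
$$d=\ell_{\lambda-\gamma}(y)-\ell_\lambda(y),\qquad J=\{j:|x_j^\top d|\ge\gamma/2\}.$$
By (a), $|J|\le4\kappa_+D(y)^2/\gamma^2=O(s)$. Let $z^0=X^\top(y-Xb^0)$. The optimality condition for the LASSO at level $\lambda-\gamma$ gives $|z_j^0|\le\lambda-\gamma+|x_j^\top d|$. Hence $|z_j^0|\le\lambda-\gamma/2$ and $b_j^0=0$ for $j\notin J$. Define $B=\lambda\sqrt{|J|}/(1-\theta)$, and note that $B/\sqrt{\kappa_-}\le C_0D(y)$.

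Let $b$ solve (3.1) for some $u$ with $\|u\|_\infty\le\lambda$ and $\|u\|\le B$. Let $z$ be the left side of (S.3), and put $\Delta=b-b^0$. Then $z-z^0=u-X^\top X\Delta$. Each product $(z_j-z_j^0)\Delta_j$ is nonnegative, and it is at least $\gamma|\Delta_j|/2$ when $j\notin J$. Thus
$$\|X\Delta\|^2+\frac\gamma2\|\Delta_{J^c}\|_1\le B\|\Delta\| .$$
It follows that $\|\Delta\|_1\le(\sqrt{|J|}+2B/\gamma)\|\Delta\|=O(\sqrt s)\|\Delta\|$. By (b), $\|X\Delta\|\le2B/\sqrt{\kappa_-}$.

If $j\notin J$ and $b_j\ne0$, then $|z_j-z_j^0|\ge\gamma/2$, so either $|u_j|\ge\gamma/4$ or $|x_j^\top X\Delta|\ge\gamma/4$. Since $B/\gamma=O(\sqrt s)$, the bound on $\|u\|$ and (a) show that there are $O(s)$ such indices. Hence $b$ is sparse, and it is unique by (S.4). Moreover, (S.4) and (S.5) give
$$\|X\Delta\|\le B/\sqrt{\kappa_-},\qquad\|h(b)\|\le\|h(b^0)\|+\theta B\le\lambda\sqrt{|J|}+\theta B=B .$$
By induction, every $b^k$ is sparse, and
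$$\|Xb^k-\ell_\lambda(y)\|\le C_0D(y).\tag{S.6}$$
Inequalities (S.4) and (S.5) also give $\|X(b^{k+1}-b^k)\|\le\theta\|X(b^k-b^{k-1})\|$. Thus $f_\infty$ exists.

*Step 3: proof of (i).* Let $\mathcal G=\{y:D(y)<2AD_0\}$, and write $F_k(y)=Xb^k$. For $y,y'\in\mathcal G$, (S.4) and (S.5) yield
$$\|F_{k+1}(y)-F_{k+1}(y')\|\le\|y-y'\|+\theta\|F_k(y)-F_k(y')\| .$$
Each LASSO fit is 1-stable on $\mathbb R^n$, by the monotonicity inequality in (c) with $u=u'=0$, which needs no sparsity. Hence every $F_k$ is $(1-\theta)^{-1}$-Lipschitz on $\mathcal G$. Also, $D$ is 2-Lipschitz, so $\mathcal G$ is open.

For $y,y'\in\mathcal G$, write
$$\begin{aligned}f_K(y)-f_K(y')={}&\chi(y')\{F_K(y)-F_K(y')\}+\{1-\chi(y')\}\{\ell_\lambda(y)-\ell_\lambda(y')\}\\&+\{\chi(y)-\chi(y')\}\{F_K(y)-\ell_\lambda(y)\}.\end{aligned}$$
If $D(y)=0$, then $\chi$ is constant near $y$. Otherwise, $|\chi(y)-\chi(y')|\le|\log D(y)-\log D(y')|/\log A$ for $y'$ near $y$. In both cases, (S.6) gives
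$$\limsup_{y'\to y}\frac{\|f_K(y)-f_K(y')\|}{\|y-y'\|}\le\frac1{1-\theta}+\frac{2C_0}{\log A}=L .$$
Near any point outside $\mathcal G$, we have $f_K=\ell_\lambda$, so the same bound holds there. A map that satisfies this bound at every point is $L$-Lipschitz along each line segment. This proves (i) for finite $K$, and the case $K=\infty$ follows by taking limits.

*Step 4: proof of (ii).* With probability tending to one, $\sigma\|X^\top\xi\|_\infty\le\lambda_*$. On this event, let $\hat b$ be a LASSO solution at level $t\in\{\lambda-\gamma,\lambda\}$, and put $\Delta=\hat b-\beta$. The optimality condition gives
$$\|X\Delta\|^2\le\lambda_*\|\Delta\|_1+t(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)\le2\lambda\sqrt s\,\|\Delta\|-\gamma\|\Delta\|_1 .$$
Thus (b) applies, and $\|X\Delta\|\le4\lambda\sqrt{s/\kappa_-}=D_0/2$. It follows that $D(Y)\le D_0$ and $\chi(Y)=1$. By (S.6), $\|f_K(Y)-X\beta\|\le(C_0+1/2)D_0$, which proves (ii).

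*Step 5: proof of (iii).* Let $\tilde\beta$ be the least squares estimator on $S$. Each $x_j^\top(Y-X\tilde\beta)$ is centered normal with variance at most $\sigma^2$. Each $\tilde\beta_j-\beta_j$ is centered normal with variance at most $\sigma^2/\kappa_-$. By union bounds, with probability tending to one uniformly in $\beta$, the event of Step 4 holds together with
$$\|X^\top(Y-X\tilde\beta)\|_\infty\le\lambda_*,\qquad\|\tilde\beta-\beta\|_\infty\le\frac{\sigma\sqrt{2\log s}+\epsilon\lambda_*/2}{\sqrt{\kappa_-}} .$$
Since $\kappa_-\le1$, the assumption on $a$ and the choice of $\eta$ and $\theta$ give, for $j\in S$,
$$|\tilde\beta_j|\ge\Big(1+\frac\epsilon2\Big)\frac L{L-1}\frac{\lambda_*}{\kappa_-}\ge\frac{\lambda}{\theta\kappa_-}.$$
Hence $h(\tilde\beta)=\lambda\,\mathrm{sign}(\tilde\beta)$. Because $x_j^\top(Y-X\tilde\beta)=0$ for $j\in S$, the sparse vector $\tilde\beta$ satisfies (S.3) with $u=h(\tilde\beta)$. By (S.4) and (S.5),
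$$\|X(b^0-\tilde\beta)\|\le\lambda\sqrt{s/\kappa_-},\qquad\|X(b^{k+1}-\tilde\beta)\|\le\theta\|X(b^k-\tilde\beta)\| .$$
As $\chi(Y)=1$, this is the bound in (iii). Condition (C2) then gives $b^k\to\tilde\beta$. ∎

## References

Barber, R. F. and Samworth, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C. and Tsybakov, A. B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics* **37**, 1705–1732.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *The Annals of Statistics* **24**, 2350–2383.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *The Annals of Mathematical Statistics* **42**, 855–903.

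Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *The Annals of Statistics* **30**, 927–961.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics* **46**, 1837–1875.

Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *The Annals of Statistics* **40**, 1878–1905.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics* **42**, 819–849.

Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. *Statistica Sinica* **7**, 855–874.

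Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association* **103**, 1665–1673.

Lan, W., Ma, Y., Zhao, J., Wang, H. and Tsai, C.-L. (2018). Sequential model averaging for high dimensional linear regression models. *Statistica Sinica* **28**, 449–469.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* **93**, 273–299.

Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. *Advances in Neural Information Processing Systems* **33**.

Selesnick, I. (2017). Sparse regularization via convex analysis. *IEEE Transactions on Signal Processing* **65**, 4481–4494.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research* **25**(131), 1–35.

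Struwe, M. (2008). *Variational Methods, 4th edition.* Berlin: Springer.

Yukawa, M. (2025). Continuous relaxation of discontinuous shrinkage operator: proximal inclusion and conversion. *IEEE Open Journal of Signal Processing* **6**.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics* **38**, 894–942.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *The Annals of Statistics* **36**, 1567–1594.
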